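\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}

\newcommand{\Id}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Secure Gaussian MIMO Broadcast Channel with a Common Message: Capacity Region for a Degraded Eavesdropper and a Constant Gap in General}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter sends a common message and two private messages to two receivers over a Gaussian MIMO broadcast channel with an input covariance constraint. All three messages must be hidden from an external eavesdropper, and the rate of the randomness used by the encoder may be limited. We first drop the common message and find the exact trade-off between secrecy rates and randomness, for any number of receivers and arbitrary channel matrices. We then find the capacity region with the common message when the eavesdropper is degraded with respect to each of the two receivers, which need not be comparable with each other. If the eavesdropper is degraded with respect to only one receiver, we find every supporting hyperplane outside an explicit cone of weights. This gives, in particular, the largest private sum rate at each common rate. Finally, for an arbitrary eavesdropper, the same secret dirty-paper scheme loses at most $\frac12\min\{t,r_e,r_1+r_2\}$ bits in total over the three messages. Here $t$, $r_e$, $r_1$ and $r_2$ are the numbers of antennas at the transmitter, the eavesdropper and the receivers. With single-antenna receivers the loss is at most one bit.
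\end{abstract}

\section{Introduction}
A base station often has to deliver shared data, such as a group key, together with data meant for individual users. This paper studies how fast this can be done with multiple antennas when an outsider must learn none of it.

The information-theoretic study of secrecy over noisy channels began with Wyner \cite{wyner} and with Csisz\'ar and K\"orner \cite{ck}. The Gaussian MIMO wire-tap channel was solved in \cite{kw,oh}. Weingarten, Steinberg and Shamai \cite{wss} introduced channel enhancement and used it to find the private-message capacity region of the Gaussian MIMO broadcast channel without secrecy. Bagherikaram, Motahari and Khandani \cite{bmk} added an external eavesdropper and showed that Secret Dirty-Paper Coding (SDPC) is optimal for two private messages. Ekrem and Ulukus \cite{eu} independently proved this for any number of receivers and arbitrary channel matrices. Both works allow unlimited randomness at the encoder, and neither has a common message.

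Without secrecy, the two-receiver region with a common message was found by Geng and Nair \cite{gn}. Common messages have also been treated when the eavesdropper is one of the two receivers \cite{llps,eu2,gp}. An external eavesdropper brings in a third output, which is a known obstacle for converse proofs \cite{bp}. If only the common message is sent, the model is a compound wire-tap channel \cite{lkps,ce}. For two Gaussian MIMO receivers, Ekrem and Ulukus \cite{eu3} achieved half of its capacity in general, and all of it when the eavesdropper is degraded with respect to one receiver. For three messages, He, Khisti and Yener \cite{hky} found the secrecy degrees of freedom against an unknown eavesdropper of bounded rank. Limited encoder randomness was studied for one legitimate receiver by Bloch and Kliewer \cite{bk} and by Watanabe and Oohama \cite{wo}.

We extend the theorem of \cite{bmk,eu} as follows. All results are for real channels under a covariance constraint, and all hold at every randomness rate, including the usual unlimited one.
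\begin{itemize}
\item With private messages only, we find the capacity region for any number of receivers and arbitrary channels (Theorem \ref{tpriv}).
\item With two receivers and a common message, we find the capacity region when the eavesdropper is degraded with respect to both receivers. When it is degraded with respect to receiver 1 only, we find the maximum of $\lambda_0R_0+\lambda_1R_1+\lambda_2R_2$ for all nonnegative weights except those with $\max\{\lambda_1,\lambda_0/2\}<\lambda_2<\lambda_0$ (Theorem \ref{tcom}). The capacity problems solved in \cite{gn} and \cite{eu3} are special cases.
\item With two receivers, a common message and an arbitrary eavesdropper, we find the region to within a gap that is bounded in terms of the antenna numbers alone (Theorem \ref{tgap}). We do not determine the exact region in this last case.
\end{itemize}

The converses rest on one extremal inequality (Theorem \ref{text}). Fisher information was used for such converses in \cite{lv,eu}, and Xu and Chen \cite{xc} combined KKT conditions with a monotone path to reprove the theorem of \cite{gn}. Our argument is in that tradition. Its particular feature is that the input stays fixed while the noise covariance moves between two possibly incomparable channels, along a path adapted to each layer of the code. Only the paths of different layers need to be ordered.

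Section II sets up the model, and Section III proves the extremal inequality. Sections IV and V treat private messages and the common message. Section VI treats arbitrary eavesdroppers and single-antenna receivers, and Section VII concludes.

\section{Preliminaries}
The Secure Gaussian MIMO Broadcast Channel (SGMBC) with $m$ receivers is
\begin{equation}
y_k=H_kx+n_k\quad(k=1,\dots,m),\qquad z=H_ex+n_e .
\end{equation}
Here $x\in\mathbb{R}^t$. For $k\in\{1,\dots,m,e\}$, the $r_k\times t$ matrix $H_k$ is known to all parties, and the noise $n_k\sim\mathcal{N}(0,N_k)$, with $N_k\succ0$, is independent over time. The matrices $X$, $Y_k$ and $Z$ collect $n$ channel uses as columns. We require $\frac1n\E[XX^T]\preceq S$ for a given $S\succ0$. Logarithms are natural.

Receiver $k$ wants a private message $W_k$. In Sections V and VI we take $m=2$, and both receivers also want a common message $W_0$. The messages are independent and uniform on finite sets $\mathcal{W}_k$, and $W$ denotes all of them. The input $X$ is a function of $W$ and of an independent variable that is uniform on a finite set $\Omega$.

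\begin{defi}
A nonnegative tuple $(R,\rho)$ is achievable if there is a sequence of codes with vanishing error probability such that
\[
\liminf\tfrac1n\log|\mathcal{W}_k|\ge R_k,\qquad \limsup\tfrac1n\log|\Omega|\le\rho,\qquad \tfrac1nI(W;Z)\to0 .
\]
The closure of the set of achievable tuples is denoted by $\cC_p$ when there are only private messages, and by $\cC$ when there is also a common message.
\end{defi}

All our regions are closed and convex, and they are preserved by lowering a message rate towards zero or raising $\rho$. Such a region $\mathcal{A}$ is determined by
\[
h_{\mathcal{A}}(\lambda,\nu)=\sup_{(R,\rho)\in\mathcal{A}}\Big(\sum_k\lambda_kR_k-\nu\rho\Big),\qquad \lambda_k\ge0,\ \nu\ge0 .
\]
For $\nu=0$ our converses apply to every stochastic encoder. Dropping the coordinate $\rho$ therefore gives the corresponding results for the usual secrecy capacity region.

Let $A_k=H_k^TN_k^{-1}H_k$. Output $k$ is equivalent to $A_k^{1/2}x$ plus standard Gaussian noise. If $A_j\preceq A_k$, then output $j$ can be simulated from output $k$, and we call it \emph{degraded} with respect to output $k$. Put
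\[
g_K(A)=\tfrac12\log|\Id+KA|,\qquad f_k(K)=g_K(A_k)-g_K(A_e),\qquad q(K)=g_K(A_e).
\]
A \emph{chain} is a sequence $0=K_0\preceq K_1\preceq\dots\preceq K_L\preceq K_{L+1}=S$.

Let $V$ be a finite-valued random variable, and let $G$ be a standard Gaussian matrix independent of $(V,X)$. The analogues of $g_K$, $f_k$ and $q$ for a code are
\[
\cI_V(A)=\tfrac1nI(X;A^{1/2}X+G\,|\,V),\qquad F_k(V)=\cI_V(A_k)-\cI_V(A_e),\qquad Q=\cI_\emptyset(A_e).
\]
If $V'$ is a function of $V$, then
\begin{equation}\label{diff}
F_k(V')-F_k(V)=\tfrac1n\big[I(V;Y_k|V')-I(V;Z|V')\big].
\end{equation}
Consider a code sequence achieving $(R,\rho)$, and let $V'\subseteq V$ be collections of messages. Fano's inequality and the bounds $I(V;Z|V')\le I(W;Z)$ and $I(X;Z)\le I(W;Z)+\log|\Omega|$ give
\begin{equation}\label{fano}
F_k(V')-F_k(V)\ge\sum_{j\in\{0,k\}:\,W_j\in V\setminus V'}R_j-o(1),\qquad Q\le\rho+o(1).
\end{equation}

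Each converse will reduce to an inequality, for fixed $X$, between these quantities and their Gaussian counterparts. Such an inequality need only be proved for \emph{aligned} channels, that is, for $H_k=\Id$ and $N_k=A_k^{-1}$. To see this, write $Q=\cI_\emptyset(A_e)-\cI_\emptyset(0)$ and $q(K)=g_K(A_e)-g_K(0)$, and add $\epsilon\Id$ to every argument $A$, including $A=0$. This preserves degradedness. It amounts to supplying one more conditionally independent observation, so it changes each $\cI_V$ and each $g_K$ with $K\preceq S$ by at most $\frac12\log|\Id+\epsilon S|$. We can then let $\epsilon\to0$.

For aligned channels we write $\cI_V[N]=\cI_V(N^{-1})$, $g_K[N]=g_K(N^{-1})$ and
\[
T_K[N]=(K+N)^{-1}=2\nabla_Kg_K[N].
\]
After the above reduction, $Q=\cI_\emptyset[N_e]-\cI_\emptyset[N_\infty]$ and $q(K)=g_K[N_e]-g_K[N_\infty]$, where $N_\infty=\epsilon^{-1}\Id$ dominates all the other noise covariances.

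We need two lemmas on matrices. The first is standard, and its part 2 is the enhancement step of \cite{wss}.

\begin{lem}\label{lkkt}
1) If a chain maximizes $\sum_{l=1}^L\phi_l(K_l)$ over all chains, with smooth $\phi_l$, then there are $M_1,\dots,M_{L+1}\succeq0$ with
\begin{equation}\label{kkt}
2\nabla\phi_l(K_l)=M_{l+1}-M_l\quad(l\le L),\qquad M_l(K_l-K_{l-1})=0\quad(l\le L+1).
\end{equation}
2) Let $0\preceq K\preceq K'$, $N\succ0$, $M\succeq0$ and $M(K'-K)=0$. Define $\tilde N\preceq N$ by $T_K[\tilde N]=T_K[N]+M$. Then
\[
T_{K'}[\tilde N]=T_{K'}[N]+M,\qquad \frac{|K'+\tilde N|}{|K+\tilde N|}=\frac{|K'+N|}{|K+N|}.
\]
\end{lem}
\begin{IEEEproof}
1) A maximizer also maximizes the linearized objective. This is a semidefinite program, which is strictly feasible because $S\succ0$, and (\ref{kkt}) are its optimality conditions.

2) Let $B=K'-K$ and $T=T_K[N]$. Then $\Id+B(T+M)=\Id+BT$, which gives the determinant identity. Also $T_{K'}[\tilde N]=(T+M)(\Id+BT)^{-1}$, while $T(\Id+BT)^{-1}=T_{K'}[N]$ and $M(\Id+BT)^{-1}=M$.
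\end{IEEEproof}

Write $D=D^+-D^-$ for the positive and negative parts of a symmetric matrix. Put
\[
\Sigma=(S^{-1}+A_e)^{-1},\qquad D_k=\Sigma^{1/2}(A_k-A_e)\Sigma^{1/2}.
\]
Then $\Id+D_k=\Sigma^{1/2}(S^{-1}+A_k)\Sigma^{1/2}\succ0$.

\begin{lem}\label{lnorm}
1) The map $K\mapsto P=\Sigma^{-1/2}(\Id+KA_e)^{-1}K\Sigma^{-1/2}$ is an order isomorphism from $\{0\preceq K\preceq S\}$ onto $\{0\preceq P\preceq\Id\}$, and $f_k(K)=g_P(D_k)$.

2) For $0\preceq P\preceq P'\preceq\Id$, the increment $g_{P'}(D)-g_P(D)$ is nondecreasing in $D\succ-\Id$.

3) Given $k$ and $0\preceq K\preceq K'$, there is a $\hat K$ with $K\preceq\hat K\preceq K'$ such that
\[
f_k(B')-f_k(B)\le f_k(K')-f_k(\hat K)\quad\text{whenever }K\preceq B\preceq B'\preceq K'.
\]
\end{lem}
\begin{IEEEproof}
1) For $K\succ0$ the map reads $P^{-1}=\Sigma^{1/2}(K^{-1}+A_e)\Sigma^{1/2}$. This is an order isomorphism between the positive definite parts of the two intervals. The map and its inverse extend continuously, the latter because $A_e\prec\Sigma^{-1}$. The formula for $f_k$ follows from
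\begin{equation}\label{shift}
\Id+(\Id+KA_e)^{-1}K(A_k-A_e)=(\Id+KA_e)^{-1}(\Id+KA_k).
\end{equation}

2) For $P\succ0$, twice the gradient in $D$ is $(P'^{-1}+D)^{-1}-(P^{-1}+D)^{-1}\succeq0$. The general case follows by continuity.

3) We have $g_{K+B}(A)-g_K(A)=g_B(A(\Id+KA)^{-1})$, so after changing the channels we may take $K=0$. By compactness we may take $K'\succ0$. Apply part 1 with $K'$ in place of $S$. By part 2, every increment is at most $g_{\Id}(D_k^+)$. This value is attained when $P'=\Id$ and $P$ is the projection onto the range of $D_k^-$.
\end{IEEEproof}

\section{An Extremal Inequality for Aligned Channels}
Fix $X$ with $\frac1n\E[XX^T]\preceq S$. Let $Y=X+G$, where $G$ is independent of $(V,X)$ and has independent $\mathcal{N}(0,N)$ columns, with $N\succ0$. The conditional score and the averaged Fisher information matrix are
\[
\xi=\nabla_Y\log p(Y|V)=-N^{-1}\E[G|Y,V],\qquad J=\tfrac1n\E[\xi\xi^T].
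\]
The matrix de Bruijn identity \cite{pv} states that $\frac1nh(Y|V)$ is differentiable in $N$, with gradient $J/2$. For $K\succeq0$ define
\[
\Delta(V,K,N)=(K+N)-(K+N)J(K+N).
\]
This matrix vanishes if, given $V$, the columns of $X$ are independent and Gaussian with covariance $K$.

\begin{lem}\label{ldelta}
Let $u\in\mathbb{R}^t$.

1) If $V'$ is a function of $V$, $N\preceq N'$ and $Ku=K'u$, then $u^T\Delta(V,K,N)u\le u^T\Delta(V',K',N')u$.

2) If $Ku=0$, then $u^T\Delta(V,K,N)u\ge0$.

3) If $Ku=Su$, then $u^T\Delta(V,K,N)u\le0$.
\end{lem}
\begin{IEEEproof}
Put $C=K+N$ and $C'=K'+N'$.

1) We adapt Blachman's argument \cite{blachman}. Let $Y'=Y+G'$, where $G'$ is independent Gaussian noise of covariance $N'-N$. Let $\xi'$ and $J'$ correspond to $(Y',V')$. Regressing $G$ and $G'$ on $G+G'$ gives
\[
\E[G|Y',V']=-N\xi',\qquad \E[G'|Y',V']=-(N'-N)\xi'.
\]
Since $\E[G|Y,V]=\E[G|Y,V,G']$, the first identity implies $\E[\xi|Y',V']=\xi'$. Together with $Ku=K'u$ this gives
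\[
u^TC'\xi'=\E[u^TC\xi-u^TG'\,|\,Y',V'].
\]
By Jensen's inequality and the independence of $G'$ and $\xi$, we get $u^TC'J'C'u\le u^TCJCu+u^T(N'-N)u$. The last term equals $u^T(C'-C)u$, which proves the claim.

2) Here $u^TC\xi=-\E[u^TG|Y,V]$, so $u^TCJCu\le u^TNu=u^TCu$.

3) We have $\E[\xi Y^T]=-n\Id$. Hence
\[
0\le\tfrac1n\E\|u^TC\xi+u^TY\|^2\le u^TCJCu-2u^TCu+u^T(S+N)u=-u^T\Delta(V,K,N)u .
\]
\end{IEEEproof}

\begin{thm}\label{text}
Let $V_1,\dots,V_L$ be finite-valued, with $V_{l+1}$ a function of $V_l$. Let $a_l\in\mathbb{R}$ and $b_l\ge0$. Let $U_l,U_l',U_l''\succ0$ satisfy the following conditions.
\begin{enumerate}
\item $U_l\preceq U_{l+1}$ and $U_l'\preceq U_{l+1}'$ for $l<L$.
\item If $b_l>0$, then $U_l''$ is either below both $U_l$ and $U_l'$, or above both.
\end{enumerate}
For a function $\gamma$ of the noise covariance, put
\[
\Lambda_l(\gamma)=a_l\big(\gamma[U_l']-\gamma[U_l]\big)+b_l\big(\gamma[U_l'']-\gamma[U_l]\big).
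\]
If a chain and matrices $M_l\succeq0$ satisfy (\ref{kkt}) for $\phi_l(K)=\Lambda_l(g_K)$, then
\[
\sum_{l=1}^L\Lambda_l(\cI_{V_l})\le\sum_{l=1}^L\Lambda_l(g_{K_l}).
\]
\end{thm}
No order is assumed between $U_l$ and $U_l'$.

\begin{IEEEproof}
Given $K\succeq0$ and $U,U'\succ0$, define a path from $U$ to $U'$ by
\[
T_K[N(s)]=(1-s)T_K[U]+sT_K[U'],\qquad0\le s\le1 .
\]
The minimum of $(1-s)y^T(K+U)y+sy'^T(K+U')y'$ subject to $(1-s)y+sy'=x$ equals $x^T(K+N(s))x$. Subtracting $x^TKx$ gives
\[
x^TN(s)x=\min_{(1-s)y+sy'=x}\big\{(1-s)y^TUy+sy'^TU'y'+s(1-s)(y-y')^TK(y-y')\big\}.
\]
Thus $N(s)\succ0$, and $N(s)$ is nondecreasing in each of $K$, $U$ and $U'$.

Let $T=T_K[N]$. The function
\[
\psi[N]=\cI_V[N]-g_K[N]=\tfrac1nh(Y|V)-\tfrac12\log|2\pi e(K+N)|
\]
has differential $\frac12\tr((J-T)\,dN)=\frac12\tr(\Delta\,dT)$, because $dN=-T^{-1}\,dT\,T^{-1}$. This derivative is bounded along the path, since $0\preceq J\preceq N^{-1}$. Therefore
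\begin{equation}\label{path}
\psi[U']-\psi[U]=\tfrac12\tr\Big(\big(T_K[U']-T_K[U]\big)\int_0^1\Delta(V,K,N(s))\,ds\Big).
\end{equation}

Let $\Delta_l$ be the integral in (\ref{path}) for $(V_l,K_l,U_l,U_l')$, and let $\Delta_l''$ be the integral for $(V_l,K_l,U_l,U_l'')$. Write $T_l$, $T_l'$, $T_l''$ for the values of $T_{K_l}$ at $U_l$, $U_l'$, $U_l''$.

Suppose that $U_l''$ is below both $U_l$ and $U_l'$. Then $T_l''-T_l\succeq0$. Moreover $\Delta_l''\preceq\Delta_l$, by the monotonicity of the path and part 1 of Lemma \ref{ldelta}. If $U_l''$ is above both, then both inequalities are reversed. In either case $\tr(\Delta_l''(T_l''-T_l))\le\tr(\Delta_l(T_l''-T_l))$. By (\ref{path}) and (\ref{kkt}),
\[
\Lambda_l(\cI_{V_l})-\Lambda_l(g_{K_l})\le\tfrac12\tr\big(\Delta_l[a_l(T_l'-T_l)+b_l(T_l''-T_l)]\big)=\tfrac12\tr\big(\Delta_l(M_{l+1}-M_l)\big).
\]
Twice the sum of the right-hand sides is
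\begin{equation}\label{tele}
-\tr(\Delta_1M_1)+\sum_{l=2}^L\tr\big((\Delta_{l-1}-\Delta_l)M_l\big)+\tr(\Delta_LM_{L+1}).
\end{equation}
Each $M_l$ is a sum of matrices $uu^T$ with $K_{l-1}u=K_lu$. The first and last terms of (\ref{tele}) are therefore nonpositive, by parts 2 and 3 of Lemma \ref{ldelta}. By condition 1 and $K_{l-1}\preceq K_l$, the path defining $\Delta_{l-1}$ lies below the path defining $\Delta_l$ at every $s$. Part 1 of the lemma now shows that the remaining terms are nonpositive too.
\end{IEEEproof}

\section{The Capacity Region with Private Messages and Limited Randomness}
\begin{defi}
The region $\cR_p$ is the closed convex hull of the nonnegative tuples $(R_1,\dots,R_m,\rho)$ such that
\[
R_{\pi(l)}\le\big[f_{\pi(l)}(K_l)-f_{\pi(l)}(K_{l-1})\big]^+\quad(l=1,\dots,m),\qquad\rho\ge q(K_m)
\]
for some permutation $\pi$ and some chain $K_1,\dots,K_m$.
\end{defi}

\begin{thm}\label{tpriv}
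For every SGMBC with any number of receivers, $\cC_p=\cR_p$.
\end{thm}

\subsection{Secret Dirty-Paper Coding Scheme and Achievability Proof}
We state the scheme in a form that will also serve for the common message. It combines dirty-paper coding \cite{costa} with the likelihood encoder \cite{scp}. The choices made by the precoder are frozen into the code, so that they use no randomness.

\begin{lem}\label{lcode}
Fix $\eta>0$ and a chain with $K_L\prec S$. Assign each layer $l<L$ to one receiver, and assign layer $L$ to all receivers. Let layer $l$ carry an index $\sigma_l$, which may be any function of messages $W$ of bounded rate. Then there are admissible encoders, with randomness rate $q(K_L)+L\eta$, that have the following properties.
\begin{enumerate}
\item $I(W;Z)=o(n)$.
\item A receiver $k$ assigned to layer $l$ recovers $\sigma_l$ with vanishing error probability when it is given a list that contains $\sigma_l$, is a prescribed function of $W$, and has at most $e^{n(f_k(K_l)-f_k(K_{l-1})-4\eta)}$ entries.
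\end{enumerate}
\end{lem}

We use the soft-covering lemma \cite{cuff} in the following form. Let $u^n$ be i.i.d. Given $u^n$, draw $\lceil e^{nr}\rceil$ words independently from $P^n_{v|u}$, where $r>I(v;y|u)$. Then the average of $P^n_{y|u,v}$ over these words approaches $P^n_{y|u}$ in expected total variation.

\begin{IEEEproof}
Let $x=\sum_lx_l$ with independent $x_l\sim\mathcal{N}(0,K_l-K_{l-1})$. For a receiver $k$ assigned to layer $l$, put
\[
\Gamma_l=(K_l-K_{l-1})H_k^T(H_kK_lH_k^T+N_k)^{-1},\qquad v_l=x_l+\Gamma_lH_k\sum_{j>l}x_j .
\]
Note that $v_L=x_L$ for every $k$, and that $v_{>l}$ and $x_{>l}$ determine each other. The vector $v_l-\Gamma_ly_k$ is the error in estimating $x_l$ from $(y_k,x_{>l})$, so it is independent of that pair. Hence $I(v_l;v_{>l}|y_k)=0$, and
\begin{equation}\label{dpc}
\begin{aligned}
I(v_l;y_k)-I(v_l;v_{>l})&=g_{K_l}(A_k)-g_{K_{l-1}}(A_k),\\
I(v_l;z|v_{>l})&=q(K_l)-q(K_{l-1}).
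\end{aligned}
\end{equation}
All these terms are finite, because $I(v_l;v_{>l})\le I(v_l;y_k)\le I(x;y_k)$.

1) \textit{Codebook Generation}: Layer $l$ has a dummy index $j_l$ of rate $q(K_l)-q(K_{l-1})+\eta$. For each $(\sigma_l,j_l)$, generate a bin of $\lceil e^{n(I(v_l;v_{>l})+\eta)}\rceil$ independent words with law $P^n_{v_l}$.

2) \textit{Encoding}: The encoder's randomness is the uniform tuple $j=(j_1,\dots,j_L)$. For $l=L,\dots,1$, select a word from bin $(\sigma_l,j_l)$ with probability proportional to the likelihood, given that word, of the words $v^n_{>l}$ already selected. The random numbers for these selections are drawn independently for each $(l,\sigma_{\ge l},j_{\ge l})$ and are part of the code. The selected words determine $X$ linearly.

Suppose that $v_{>l}^n$ is i.i.d.\ and independent of the bin. By soft covering, the joint law of $v_{>l}^n$ and the bin is within $o(1)$, in total variation, of the law in which $v^n_{>l}$ is generated from a uniformly chosen word of the bin. Under the latter law our selection rule is the posterior of that word, so the selected pair is exactly i.i.d. Downward induction on $l$ gives the following fact, with the law averaged over the code:
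\begin{equation}\label{iid}
\big\|\mathrm{Law}(v_1^n,\dots,v_L^n)-P^n_{v_1,\dots,v_L}\big\|\to0\quad\text{uniformly in }(\sigma,j).
\end{equation}
If $XX^T\preceq nS$ fails, the encoder sends zero instead. By (\ref{iid}) and $K_L\prec S$ this has probability $o(1)$, so it changes all the probabilities below by $o(1)$.

3) \textit{Decoding}: Receiver $k$ looks for the unique $\sigma_l$ in its list for which some word, in some bin $(\sigma_l,j_l)$, has information density with $Y_k$ above $n(I(v_l;y_k)-\eta)$.

4) \textit{Error Probability Analysis}: By (\ref{iid}), the selected word passes this test with probability tending to one. A word with a wrong $\sigma_l$ is independent of $Y_k$, so it passes with probability at most $e^{-n(I(v_l;y_k)-\eta)}$. By (\ref{dpc}), the union bound over the list, the dummy indices and the words in a bin is $O(e^{-n\eta})$.

5) \textit{Equivocation Calculation}: This step, and the choice of a fixed code, are given in the Appendix.
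\end{IEEEproof}

Assign layer $l$ to receiver $\pi(l)$, put $\sigma_l=W_{\pi(l)}$, and use the whole message set as the list. A layer with a nonpositive increment carries a constant. Letting $\eta\to0$ and using time sharing and closure gives $\cR_p\subseteq\cC_p$.

\subsection{Converse Proof}
By continuity and relabeling, it suffices to consider weights $0<\mu_1\le\dots\le\mu_m$ and $\nu\ge0$. Let $V_k=(W_{k+1},\dots,W_m)$ for $k=0,\dots,m$. In view of (\ref{fano}), we only need to show that
\begin{equation}\label{privineq}
\sum_{k=1}^m\mu_k\big[F_k(V_k)-F_k(V_{k-1})\big]-\nu Q\le\max_{\text{chains}}\Big\{\sum_{k=1}^m\mu_k\big[f_k(K_k)-f_k(K_{k-1})\big]-\nu q(K_m)\Big\}.
\end{equation}
We may assume that the channel is aligned. Take a maximizing chain and its multipliers. As in \cite{wss,eu}, define $\tilde N_k\preceq N_k$ by $T_{K_{k-1}}[\tilde N_k]=T_{K_{k-1}}[N_k]+M_k/\mu_k$. By Lemma \ref{lkkt}, the conditions (\ref{kkt}) become
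\begin{align}
\mu_k\big(T_{K_k}[\tilde N_k]-T_{K_k}[N_e]\big)&=\mu_{k+1}\big(T_{K_k}[\tilde N_{k+1}]-T_{K_k}[N_e]\big),\qquad k<m,\label{e1}\\
\mu_m\big(T_{K_m}[\tilde N_m]-T_{K_m}[N_e]\big)&=\nu\big(T_{K_m}[N_e]-T_{K_m}[N_\infty]\big)+M_{m+1}.\label{e2}
\end{align}
Equation (\ref{e2}) gives $\tilde N_m\preceq N_e$. Since $\mu_{k+1}\ge\mu_k$, downward induction in (\ref{e1}) gives $\tilde N_k\preceq\tilde N_{k+1}$. Also $\tilde N_1\succ0$, because $K_0=0$. Thus all the $\tilde N_k$ are valid noise covariances.

Replace each $N_k$ by $\tilde N_k$. By (\ref{diff}) and data processing, the left side of (\ref{privineq}) does not decrease. After the replacement $F_1(V_0)\ge0$, so this term can be dropped. What remains is $\sum_k\Lambda_k(\cI_{V_k})$, where
\[
(U_k,U_k',U_k'';a_k,b_k)=
\begin{cases}
(\tilde N_{k+1},N_e,\tilde N_k;\ \mu_{k+1}-\mu_k,\ \mu_k),&k<m,\\
(N_e,N_\infty,\tilde N_m;\ \nu,\ \mu_m),&k=m.
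\end{cases}
\]
Both conditions of Theorem \ref{text} hold. Equations (\ref{e1}) and (\ref{e2}) are (\ref{kkt}) with multipliers $0,\dots,0,M_{m+1}$. The sum is therefore at most $\sum_k\Lambda_k(g_{K_k})$. By the determinant identity in Lemma \ref{lkkt}, this equals the right side of (\ref{privineq}). Theorem \ref{tpriv} is proved.

\section{The Capacity Region with a Common Message}
From now on $m=2$. To a chain $K_1,K_2,K_3$ and a permutation $\pi$ of $\{1,2\}$ we attach the vector $(c_1,c_2,p_1,p_2,d)$ given by
\[
c_k=f_k(K_3)-f_k(K_2),\qquad p_{\pi(l)}=\big[f_{\pi(l)}(K_l)-f_{\pi(l)}(K_{l-1})\big]^+,\qquad d=q(K_3).
\]
Let $\cG$ be the convex hull of these vectors. It is compact.

\begin{defi}
The SDPC region $\cR$ is the closed convex hull of the nonnegative tuples $(R_0,R_1,R_2,\rho)$ that satisfy
\begin{equation}\label{reg}
R_k\le p_k,\qquad R_0+R_k\le c_k^++p_k\quad(k=1,2),\qquad\rho\ge d
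\end{equation}
for some vector in $\cG$.
\end{defi}

\begin{thm}\label{tcom}
For every two-receiver SGMBC, $\cR\subseteq\cC$. In addition, the following hold.
\begin{enumerate}
\item If $A_e\preceq A_1$ and $A_e\preceq A_2$, then $\cC=\cR$.
\item If $A_e\preceq A_1$ and $A_2$ is arbitrary, then $h_{\cC}(\lambda,\nu)=h_{\cR}(\lambda,\nu)$ for all $\nu\ge0$ and all nonnegative $\lambda$ outside the cone
\begin{equation}\label{cone}
\max\{\lambda_1,\lambda_0/2\}<\lambda_2<\lambda_0 .
\end{equation}
In particular, $\cC$ and $\cR$ give the same set of triples $(R_0,R_1+R_2,\rho)$, and they have the same section at $R_2=0$.
\end{enumerate}
\end{thm}

\subsection{Achievability Proof}
The common message is sent in the outermost layer. Any part of it that a receiver cannot extract from that layer is repeated in that receiver's private stream. The repetition plays the role of the indirect decoding in \cite{ce}.

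By closure, we may assume that the vector in (\ref{reg}) is an equally weighted average of $\tau$ vectors attached to chains with $K_3\prec S$. Regard $\tau$ channel uses as one use of a block-diagonal channel with constraint $\mathrm{diag}(S,\dots,S)$. Apply Lemma \ref{lcode} with $2\tau+1$ layers. Each slot contributes two private layers, supported in that slot, with covariances $K_1$ and $K_2-K_1$ in this order. They are assigned according to the permutation of that slot. The last layer has covariance $K_3-K_2$ in every slot and carries $W_0$. The increments of $f_k$ and $q$ add over the slots.

Through its private layers, receiver $k$ can decode a stream of any rate below $p_k$. Lower each message rate $R_j$ to $(R_j-\epsilon)^+$. Let stream $k$ consist of $W_k$ and an initial segment of $W_0$ of rate $(R_0-c_k^+-\epsilon/2)^+$, or all of $W_0$ if that is shorter. By (\ref{reg}), the stream is either empty or of rate less than $p_k$. The segment either determines $W_0$ or confines it to a list of rate at most $c_k-\epsilon/2$. In the second case the receiver finds $W_0$ from the last layer, provided that $\eta$ is small. Letting $\eta$ and $\epsilon$ tend to zero proves $\cR\subseteq\cC$.

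To compare $\cR$ with the converse, fix $(\lambda,\nu)$. For $w_1,w_2\ge0$ with $w_1+w_2=\lambda_0$, put
\[
\Phi(w)=\max_{\cG}\Big\{\sum_{k=1}^2\big(w_kc_k+\max\{\lambda_k,w_k\}p_k\big)-\nu d\Big\}.
\]

\begin{lem}\label{lsupp}
For every two-receiver SGMBC, $h_{\cR}(\lambda,\nu)\ge\min_w\Phi(w)$.
\end{lem}
\begin{IEEEproof}
Fix a vector in $\cG$. Maximize $\sum_{j=0}^2\lambda_jR_j$ over $R_0\in\mathbb{R}$ and $R_k\in[0,p_k]$, subject to $R_0+R_k\le c_k+p_k$ for $k=1,2$. By linear programming duality, the value is
\[
\min_w\sum_k\big(w_k(c_k+p_k)+(\lambda_k-w_k)^+p_k\big)=\min_w\sum_k\big(w_kc_k+\max\{\lambda_k,w_k\}p_k\big).
\]
If $R_0$ is replaced by $R_0^+$ in an optimal solution, the result satisfies (\ref{reg}) with $\rho=d$. So $h_{\cR}$ is at least the maximum over $\cG$ of this value minus $\nu d$. The expression is linear on $\cG$, and it is convex in $w$ because $p_k\ge0$. The minimax theorem completes the proof.
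\end{IEEEproof}

\subsection{Converse Proof}
The main step is the next lemma, in which receiver 2 need not be comparable with either of the other outputs. We first bound the code by a Gaussian problem with five layers, and then reduce the five layers to three.

\begin{lem}\label{lmain}
Let $A_e\preceq A_1$. Let $w_1,w_2,\nu\ge0$, $0\le\mu_2\le\mu_1$ and $w_1\le\mu_1\le w_1+w_2$. Let $V_0,V_1,V_2$ be finite-valued, each a function of the preceding one. Then
\begin{multline}\label{main}
\sum_{k=1}^2w_k\big[F_k(\emptyset)-F_k(V_2)\big]+\mu_1\big[F_1(V_2)-F_1(V_1)\big]+\mu_2\big[F_2(V_1)-F_2(V_0)\big]-\nu Q\\
\le\max_{\cG}\Big\{\sum_{k=1}^2(w_kc_k+\mu_kp_k)-\nu d\Big\}.
\end{multline}
\end{lem}
\begin{IEEEproof}
By continuity we may assume that $\mu_2>0$ and that the channel is aligned, with $N_1\preceq N_e$. Put $\alpha=\mu_1-w_1\ge0$ and $\beta=w_2-\alpha\ge0$. Let $K_1,\dots,K_5$ maximize
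\[
\Psi=(\mu_2f_2-\mu_1f_1)(K_1)+\alpha(f_1-f_2)(K_2)-\beta f_2(K_3)+w_2f_2(K_4)+(w_1f_1-\nu q)(K_5)
\]
over all chains, and let $M_1,\dots,M_6$ be the multipliers.

Define $\tilde N_2=(N_2^{-1}+M_1/\mu_2)^{-1}$, so that $0\prec\tilde N_2\preceq N_2$. By Lemma \ref{lkkt}, the condition (\ref{kkt}) for $l=1$ becomes
\begin{equation}\label{e3}
\mu_2\big(T_{K_1}[\tilde N_2]-T_{K_1}[N_e]\big)=\mu_1\big(T_{K_1}[N_1]-T_{K_1}[N_e]\big)+M_2 .
\end{equation}
The right side is positive semi-definite, and hence $\tilde N_2\preceq N_e$.

We enhance receiver 2 only in the term with coefficient $\mu_2$. Let $\tilde F_2$ denote $F_2$ for the noise $\tilde N_2$. Then
\[
F_2(V_1)-F_2(V_0)\le\tilde F_2(V_1)-\tilde F_2(V_0)\le\tilde F_2(V_1).
\]
The terms of (\ref{main}) that involve $V_2$ add up to $\alpha(F_1-F_2)(V_2)-\beta F_2(V_2)$. The left side of (\ref{main}) is therefore at most the sum of five functionals of the form in Theorem \ref{text}, with these data:
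\[
\begin{array}{c|c|ccc|cc}
l&\text{conditioning}&U_l&U_l'&U_l''&a_l&b_l\\\hline
1&V_1&N_1&\tilde N_2&N_e&\mu_2&\mu_1-\mu_2\\
2&V_2&N_1&N_2&-&-\alpha&0\\
3&V_2&N_e&N_2&-&-\beta&0\\
4&\emptyset&N_e&N_2&-&w_2&0\\
5&\emptyset&N_e&N_\infty&N_1&\nu&w_1
\end{array}
\]
The columns $U_l$ and $U_l'$ are nondecreasing. In row 1, $N_e$ is above both $N_1$ and $\tilde N_2$. In row 5, $N_1$ is below both $N_e$ and $N_\infty$. By (\ref{e3}), the conditions (\ref{kkt}) hold with multipliers $0,M_2,\dots,M_6$. Finally, $g_{K_1}[\tilde N_2]=g_{K_1}[N_2]$ by Lemma \ref{lkkt}. Theorem \ref{text} thus bounds the left side of (\ref{main}) by $\Psi$.

It remains to reduce the number of layers. Apply part 3 of Lemma \ref{lnorm} to $f_2$ on the interval from $K_2$ to $K_5$, and let $\hat K$ be the resulting matrix. Since $w_2=\alpha+\beta$,
\begin{align*}
w_2f_2(K_4)-\beta f_2(K_3)-\alpha f_2(K_2)&=\alpha\big[f_2(K_4)-f_2(K_2)\big]+\beta\big[f_2(K_4)-f_2(K_3)\big]\\
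&\le w_2\big[f_2(K_5)-f_2(\hat K)\big].
\end{align*}
The function $f_1$ is nondecreasing because $N_1\preceq N_e$, so $\alpha f_1(K_2)\le\alpha f_1(\hat K)$. Therefore
\[
\Psi\le\mu_2f_2(K_1)+\mu_1\big[f_1(\hat K)-f_1(K_1)\big]+\sum_{k=1}^2w_k\big[f_k(K_5)-f_k(\hat K)\big]-\nu q(K_5).
\]
This is at most the value on the right of (\ref{main}) for the chain $K_1,\hat K,K_5$ with $\pi(1)=2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{tcom}]
First suppose that $\lambda_0\le\lambda_k$ for some $k\in\{1,2\}$. Regard $W_0$ as part of $W_k$ and apply Theorem \ref{tpriv}. Taking $K_3=K_2$ shows that $\cR$ contains $\cR_p$ at $R_0=0$. Hence, for every channel,
\begin{equation}\label{low}
h_{\cC}(\lambda,\nu)=h_{\cR}(\lambda,\nu)\qquad\text{if }\lambda_0\le\max\{\lambda_1,\lambda_2\}.
\end{equation}

Now let $A_e\preceq A_1$. The remaining weights outside (\ref{cone}) satisfy $\lambda_0>\max\{\lambda_1,\lambda_2\}$ and $\lambda_2\le\max\{\lambda_1,\lambda_0/2\}$. We claim that for these weights
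\begin{equation}\label{high}
h_{\cC}(\lambda,\nu)\le\Phi(w)\qquad\text{for every }w .
\end{equation}
Put $V_0=W$ and $\mu_1=\max\{\lambda_1,w_1\}$. Then $w_1\le\mu_1\le w_1+w_2$. There are two cases.

If $w_2\ge\lambda_2$, apply Lemma \ref{lmain} with $\mu_2=0$, $V_1=W$ and $V_2=(W_0,W_2)$. By (\ref{fano}), the left side of (\ref{main}) is at least
\[
w_1R_0+w_2(R_0+R_2)+\mu_1R_1-\nu\rho-o(1).
\]

If $w_2<\lambda_2$, then $\lambda_2\le\mu_1$. Indeed, either $\lambda_2\le\lambda_1$, or $\lambda_0\ge2\lambda_2$ and so $w_1>\lambda_2$. Apply Lemma \ref{lmain} with $\mu_2=\lambda_2$, $V_1=(W_0,W_1)$ and $V_2=W_0$. The left side of (\ref{main}) is at least
\[
\lambda_0R_0+\mu_1R_1+\lambda_2R_2-\nu\rho-o(1).
\]

In both cases the left side is at least $\sum_j\lambda_jR_j-\nu\rho-o(1)$. The right side is at most $\Phi(w)$, because $p_2\ge0$. This proves (\ref{high}), and Lemma \ref{lsupp} gives $h_{\cC}=h_{\cR}$. The last two assertions of part 2 use only weights with $\lambda_1=\lambda_2$ or $\lambda_2=0$, which lie outside (\ref{cone}).

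Under the hypothesis of part 1 we may label the receivers so that $\lambda_1\ge\lambda_2$. Part 2 then covers every weight, and so $\cC=\cR$.
\end{IEEEproof}

\section{Arbitrary Eavesdroppers and the MISOME Channel}
We now drop all assumptions on the channels. Let $\theta_{k,1},\dots,\theta_{k,t}$ be the generalized eigenvalues of the pencil $(S^{-1}+A_k,\,S^{-1}+A_e)$. These are the eigenvalues of $\Id+D_k$. Put
\[
\delta_k=\frac12\sum_{i:\,\theta_{k,i}<1}\log(2-\theta_{k,i}),\qquad
\delta=\min\Big\{\max\{\delta_1,\delta_2\},\ \frac{r_1+r_2}{2}\log2\Big\}.
\]
Each direction in which the eavesdropper is stronger than receiver $k$ contributes less than half a bit to $\delta_k$. There are at most $\mathrm{rank}\,A_e\le\min\{t,r_e\}$ such directions.

\begin{thm}\label{tgap}
Consider any two-receiver SGMBC. For every $(R,\rho)\in\cC$ there is an $(R',\rho)\in\cR$ with $R_j'\le R_j$ for all $j$ and
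\[
\sum_{j=0}^2(R_j-R_j')\le\delta\le\tfrac12\min\{t,r_e,r_1+r_2\}\log2 .
\]
\end{thm}
\begin{IEEEproof}
By separation, it suffices to prove $h_{\cC}\le h_{\cR}+\delta\max_j\lambda_j$. By (\ref{low}) and symmetry we may assume that $\lambda_0>\lambda_1\ge\lambda_2$.

Choose $E\succeq0$ and $D_k^*$ such that $D_k\preceq D_k^*\preceq D_k+E$ for $k=1,2$, and $D_1^*\succeq0$. Consider the channel with $A_k^*=A_e+\Sigma^{-1/2}D_k^*\Sigma^{-1/2}$ and the same eavesdropper. Its capacity region contains $\cC$, and $A_e\preceq A_1^*$. By (\ref{high}), its function $\Phi^*$ satisfies $h_{\cC}\le\Phi^*(w)$ for every $w$.

Fix $w$. The value $\Phi^*(w)$ is attained by one permutation and one chain. In the coordinates of Lemma \ref{lnorm}, which are the same for both channels, write this chain as $0=P_0\preceq P_1\preceq P_2\preceq P_3\preceq\Id$. Put $\tilde P_l=(\Id+P_lE)^{-1}P_l$. These matrices again form a chain. Since $\tilde P_3\preceq P_3$, the value of $d$ does not increase. As in (\ref{shift}), we have $g_{\tilde P_l}(D_k)=g_{P_l}(D_k+E)-g_{P_l}(E)$. Part 2 of Lemma \ref{lnorm} then gives
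\[
g_{\tilde P_l}(D_k)-g_{\tilde P_{l-1}}(D_k)\ge g_{P_l}(D_k^*)-g_{P_{l-1}}(D_k^*)-\big[g_{P_l}(E)-g_{P_{l-1}}(E)\big].
\]
The brackets are nonnegative, and their sum over $l$ is $g_{P_3}(E)$. Taking positive parts does not increase these losses, and each layer has total weight at most $\lambda_0$ in $\Phi$. Hence
\begin{equation}\label{loss}
h_{\cC}(\lambda,\nu)\le\Phi^*(w)\le\Phi(w)+\lambda_0\,g_{P_3}(E).
\end{equation}

We apply (\ref{loss}) twice. First take $E=D_1^-$, $D_1^*=D_1^+$ and $D_2^*=D_2$. Then $g_{P_3}(E)\le g_{\Id}(D_1^-)=\delta_1$.

Next take $E=\Id$ and $D_k^*=D_k^+$ for both $k$. This is allowed because $D_k\succ-\Id$. Note that $\mathrm{rank}\,D_k^+\le r_k$. Write an optimal chain as $P_l=P_3^{1/2}B_lP_3^{1/2}$, with $0\preceq B_1\preceq B_2\preceq B_3=\Id$. Let $\Pi$ be the orthogonal projection onto the sum of the ranges of the two matrices $P_3^{1/2}D_k^+P_3^{1/2}$. Replacing each $B_l$ by $\Pi B_l\Pi$ preserves the order and all the values $g_{P_l}(D_k^+)$, and it does not increase $P_3$. So there is an optimal chain with $\mathrm{rank}\,P_3\le r_1+r_2$. For this chain, $g_{P_3}(\Id)\le\frac12(r_1+r_2)\log2$.

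Thus $h_{\cC}\le\Phi(w)+\lambda_0\delta$ for every $w$, and Lemma \ref{lsupp} completes the proof.
\end{IEEEproof}

In the MISOME channel of \cite{bmk}, the receivers have one antenna each, while the transmitter and the eavesdropper may have any number.

\begin{coro}
On the two-receiver MISOME channel with a common message, SDPC loses at most one bit in total over the three messages, for every covariance constraint $S\succ0$ and every randomness rate. If instead the eavesdropper has one antenna and the other terminals have any number, the loss is at most half a bit.
\end{coro}

\section{Conclusion}
We extended the secrecy capacity theorem for the Gaussian MIMO broadcast channel to limited encoder randomness and to a common confidential message. With private messages only, SDPC is optimal at every randomness rate, for all channels and any number of receivers. With two receivers and a common message, it is optimal when the eavesdropper is degraded with respect to both receivers. If the eavesdropper is degraded with respect to receiver 1 only, it is optimal for all weights outside the cone (\ref{cone}). We did not settle the weights inside this cone, nor the exact region when the eavesdropper is degraded with respect to neither receiver. In both cases Theorem \ref{tgap} bounds the possible loss by a constant.

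\appendix[Equivocation Calculation]
We complete the proof of Lemma \ref{lcode}. Fix $\sigma$. For $l=0,\dots,L$, let $\mathsf{P}_l$ be the average over $j_{>l}$ of $P^n_{z|v_{>l}}$, evaluated at the selected words. Then $\mathsf{P}_0$ is the law of $Z$ given $\sigma$, before inadmissible inputs are replaced by zero, and $\mathsf{P}_L=P_z^n$. We show that $\E\|\mathsf{P}_{l-1}-\mathsf{P}_l\|\to0$ for each $l$, where the expectation is over the code. By convexity we may also fix $j_{>l}$.

Different values of $j_l$ use different bins and different random numbers. Given $v^n_{>l}$, the words selected for them are therefore independent and identically distributed. By (\ref{iid}), their conditional law differs from $P^n_{v_l|v_{>l}}$ by $o(1)$ in expected total variation. Couple each selected word maximally with a word drawn from $P^n_{v_l|v_{>l}}$, independently over $j_l$. Replacing the selected words by the coupled ones changes the averaged output law by at most the fraction of words that differ. The mean of this fraction is $o(1)$.

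By (\ref{dpc}), the rate of $j_l$ exceeds $I(v_l;z|v_{>l})$. By (\ref{iid}), the law of $v^n_{>l}$ is within $o(1)$ of the i.i.d.\ law. Soft covering, applied to the coupled words, now gives $\E\|\mathsf{P}_{l-1}-\mathsf{P}_l\|\to0$.

These bounds do not depend on $\sigma$. Summing over $l$, averaging over $W$ and restoring the replacement by zero gives
\[
\E\,\|P_{W,Z}-P_W\times P_z^n\|\to0 .
\]
Choose a realization of the code for which this distance and all the error probabilities tend to zero. For this code, $\epsilon_n=\|P_{W,Z}-P_W\times P_Z\|\to0$. Couple $P_{W|Z=z}$ maximally with $P_W$ and apply Fano's inequality. Averaging over $z$ yields
\[
I(W;Z)\le\epsilon_n\sum_k\log|\mathcal{W}_k|+\log2=o(n).
\]

\end{document}
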